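\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\begin{document}

\title{Equivalence of the Poisson kernel for randomly placed leads to Wigner-Dyson levels and Gaussian eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider an arbitrary sequence of quantum systems, deterministic or random, whose mean level density obeys a Weyl-type bound, and open them through $M$ normalized single-channel leads placed independently at random. We prove that the S-matrix at one energy follows the Poisson kernel ($\beta=1$ or $2$) for every fixed $M$, with a suitable real background in each lead, if and only if the levels have Wigner-Dyson statistics and the eigenfunction amplitudes become independent Gaussians. No delocalization is assumed, and the phase shifts alone already force the level statistics. On closed manifolds of dimension two or three, the random-matrix hypothesis for antennas of all shapes is thus equivalent to the Bohigas-Giannoni-Schmit conjecture together with Berry's conjecture for combinations of neighbouring eigenfunctions at a typical energy. The same one-energy hypothesis fixes the joint limiting law of the S-matrix at different energies and, for matrix Hamiltonians under a Gaussian perturbation, at different values of the parameter. For $\beta=2$ we show that no bounded number of channels suffices.
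\end{abstract}

\maketitle

A chaotic wave system can be examined from the inside, through its levels and eigenfunctions, or from the outside, through the unitary matrix $S$ that describes scattering off it. Each view has its own hypothesis of universality. Inside, the levels are expected to have Wigner-Dyson statistics \cite{BGS}, and the eigenfunctions to look like Gaussian random waves \cite{Berry}. Outside, $S$ is expected to follow Dyson's circular ensemble \cite{BS} or, if the coupling is not ideal, the Poisson kernel given by the principle of minimal information \cite{MPS}. A recent review is \cite{FSav}.

The hypothesis on $S$ concerns a single energy. Delay times and parametric correlations are usually computed in the Hamiltonian approach \cite{VWZ}, which replaces the closed system by a large random matrix. In this way Fyodorov and Sommers \cite{FS} found the correlations of the phase shifts in energy and in an external parameter, and the distribution of their derivatives. They also raised two general points. First, they expected the Poisson kernel to be just as universal as Wigner-Dyson statistics. Second, they noted that a theory of parametric dependence formulated for $S$ itself seems to need further assumptions, and that Brownian motion \cite{FP} gives the wrong answer. The stub model \cite{BFB} later supplied an assumption that gives the right one.

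The known results on the first point lead from the closed system to $S$. Brouwer \cite{Brouwer} derived the Poisson kernel from the Lorentzian ensemble. Fyodorov, Khoruzhenko and Nock \cite{FKN} derived it for a broad class of unitary invariant ensembles. Aizenman and Warzel \cite{AW} showed that for one channel it holds with or without level repulsion. The sine process also appears in the ergodic decomposition of infinite Cauchy matrices \cite{BO}, and Lemma 1 below is essentially that result. In the opposite direction, from the S-matrix of a general system to its spectrum, we know only of heuristic arguments \cite{DS}, which need extra information on how the phase shifts move with energy. The recent characterizations of the sine process \cite{BH} start from equations for the levels themselves.

Here we settle both points for leads that are placed independently at random. The Poisson kernel for all $M$ turns out to be exactly the conjunction of the two inside hypotheses. It then determines the dependence on energy, and on a Gaussian perturbation, with no further assumption on the system.

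For each $N$ let there be a closed system with levels $E_k$, an energy $E$, and a mean spacing $\Delta$. Any of these may be random. For a deterministic system one draws $E$ from an interval. Put
\[
x_k=\pi(E_k-E)/\Delta,\qquad \lambda_k=1/x_k ,
\]
and number the levels so that $0<|x_1|\le|x_2|\le\cdots$. We assume $\sum_k\lambda_k^2<\infty$, and pad finite sequences with zeros. A lead is described by its amplitudes $v=(v_k)$ in the eigenstates and by a real number $\kappa$. The amplitudes are real for $\beta=1$ and complex for $\beta=2$. Given the system and $E$, the leads $(v_a,\kappa_a)$, $a=1,2,\dots$, are independent with a common law $\mu$, which may depend on the system and on $E$. We write $\langle\cdot\rangle_\mu$ for the average over the leads and $\langle\cdot\rangle$ for the full average.

The $M\times M$ scattering matrix at energy $E+z\Delta/\pi$ and coupling $\gamma>0$ is
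\begin{equation}\label{S}
S(z)=\frac{1+i\gamma K(z)}{1-i\gamma K(z)},\qquad
K_{ab}(z)=K_{ab}+\sum_k\bar v_{ka}v_{kb}\left(\frac1{x_k-z}-\frac1{x_k}\right),
\end{equation}
where
\begin{equation}\label{K}
K_{ab}=\sum_k\lambda_k\bar v_{ka}v_{kb}\quad(a\ne b),\qquad K_{aa}=\kappa_a .
\end{equation}
For an $N\times N$ Hamiltonian with eigenvectors $\psi_k$ and channel vectors $w_a$, take $v_{ka}=\psi_k^\dagger w_a$ and $\kappa_a=\sum_k\lambda_k|v_{ka}|^2$. Then eq.~(\ref{S}) is the S-matrix of \cite{FS}, with $W=\sqrt{\gamma\Delta}\,w/\pi$. Another choice of $\kappa_a$ adds a constant reactance to lead $a$. For point contacts in the continuum such a subtraction is unavoidable, so we leave $\kappa$ arbitrary.

Call a family $Y_{N,L}$, with $L$ an integer, {\it negligible} if $\lim_{L\to\infty}\limsup_{N\to\infty}\Prob(|Y_{N,L}|>\epsilon)=0$ for every $\epsilon>0$. We make two standing assumptions.
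\begin{description}
\item[(H1)] For every bounded interval $J$, $\limsup_N\langle\#\{k:x_k\in J\}\rangle\le|J|/\pi$. The sum $\sum_{|x_k|\ge L}\lambda_k^2$ is negligible.
\item[(H2)] The Gram matrix $\Gamma_{kl}=\langle v_k\bar v_l\rangle_\mu$ has norm at most a constant $C$. For each $\ell$, its upper $\ell\times\ell$ corner has norm at most $1+o(1)$ in probability.
\end{description}
The first assumption ties $\Delta$ to the true level density, and we shall see that it follows from Weyl's law. The second holds with $\Gamma=1$ whenever $\langle ww^\dagger\rangle_\mu=1$. The main example is a lead attached to a uniformly random site $p$, that is, $w=\sqrt N e_p$. In this example (H2) holds whether or not the eigenvectors are localized. For $a\neq b$ and any set $I$ of levels, (H2) gives
\begin{equation}\label{tail}
\Big\langle\Big|\sum_{k\in I}\lambda_k\bar v_{ka}v_{kb}\Big|^2\Big\rangle_\mu
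=\sum_{k,l\in I}\lambda_k\lambda_l|\Gamma_{kl}|^2
\le\sum_{k\in I}\lambda_k^2(\Gamma^2)_{kk}\le C^2\sum_{k\in I}\lambda_k^2 .
\end{equation}
In particular the series in eq.~(\ref{K}) converges in mean square.

We call a random Hermitian matrix $K$ a {\it Cauchy matrix} if $(1+iK)(1-iK)^{-1}$ belongs to the circular ensemble, COE for $\beta=1$ and CUE for $\beta=2$. The matrix $S(0)$ follows the Poisson kernel with mean $(1-\gamma)/(1+\gamma)$ exactly when $K$ is Cauchy \cite{Brouwer}, so the value of $\gamma$ will play no role. If $\theta_k$ are the eigenphases of the $n\times n$ circular ensemble, the points $n\cot(\theta_k/2)$ converge as $n\to\infty$ to the {\it sine process} of index $\beta$ and density $1/\pi$. The properties to be compared, all in the limit $N\to\infty$, are the following.
\begin{description}
\item[(P)] {\it Poisson kernel.} For every fixed $M$, the matrix (\ref{K}) converges in law to a Cauchy matrix.
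\item[(WD)] {\it Wigner-Dyson levels.} The point process $\{x_k\}$ converges in law to the sine process.
\item[(G)] {\it Gaussian eigenfunctions.} For every $\ell$, the law of $(v_1,\dots,v_\ell)$ under $\mu$ converges weakly, in probability, to that of $\ell$ independent standard Gaussians, real or complex according to $\beta$.
\item[(B)] {\it No background.} The distant-level parameter $\kappa-\sum_{|x_k|<L}\lambda_k|v_k|^2$ is negligible.
\end{description}
Note that (G) is a statement about the value distribution of individual eigenfunctions. No average over systems or energies is taken in forming that distribution.

\medskip\noindent{\bf Theorem 1.} {\it Assume (H1) and (H2).

(i) Suppose that for infinitely many $M$ the phase shifts of $S(0)$ converge in law to those of the Poisson kernel with mean $(1-\gamma)/(1+\gamma)$. Then (WD) holds. Moreover the eigenfunctions are delocalized, in the sense that $\langle|v_k|^2\,1_{|v_k|>L}\rangle_\mu$ is negligible for each $k$.

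(ii) Property (P) holds if and only if (WD), (G) and (B) all hold.

(iii) If (WD) and (G) hold, then (B) holds for a suitable choice of $\kappa$. Hence (P) holds for some choice of $\kappa$ if and only if (WD) and (G) hold.}
\medskip

The proof has four steps. 1) We identify the matrix $K$ built from sine levels and Gaussian amplitudes, which gives the direction from inside to outside. 2) For the converse we let $N\to\infty$ by compactness. Part of the norm of the eigenfunctions may be lost in this limit. 3) We let $M\to\infty$ and recognize $K/M$ as a sample of an integral operator. 4) We count the eigenvalues of that operator. A loss of norm can only lower the count, and the Poisson kernel already gives the largest count that (H1) allows.

We use the following standard facts \cite{Forrester}. The sine process has infinitely many points, with distinct moduli. In a bounded interval, its mean number of pairs at distance at most $\eta$ is $O(\eta^2)$. In the $n\times n$ circular ensembles the eigenvectors are Haar distributed, up to phases, and independent of the eigenphases, and $\langle|\tr S^m|^2\rangle\le2n$ for $m\ne0$. Finally, a corner of a Cauchy matrix is again Cauchy \cite{Brouwer}.

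\medskip\noindent{\bf Lemma 1.} {\it Let $\{x_k\}$ be the sine process, and let $g_{ka}$ be standard Gaussians, independent of each other and of the levels. The limits
\begin{equation}\label{Kinf}
K^\infty_{ab}=\lim_{L\to\infty}\sum_{|x_k|<L}\lambda_k\bar g_{ka}g_{kb},\qquad
\tau=\lim_{L\to\infty}\sum_{|x_k|<L}\lambda_k
\end{equation}
exist, with remainders of mean square $O(1/L)$. Every $M\times M$ corner of $K^\infty$ is Cauchy.}
\medskip

{\it Proof.} Diagonalize an $n\times n$ Cauchy matrix. Its $M\times M$ corner is $\sum_k\bar v_{ka}v_{kb}/x_k$, where $x_k=n\cot(\theta_k/2)$ and $v/\sqrt n$ is part of an independent Haar matrix. Let $f(x)=1/x$ for $L\le|x|<L'\le\infty$, and $f=0$ otherwise. The mean density of the $x_k$ is even and at most $1/\pi$. So $\sum f(x_k)$ has mean zero, and expanding $f$ in a Fourier series in $\theta$ gives
\[
\Big\langle\Big(\sum f(x_k)\Big)^2\Big\rangle\le2\Big\langle\sum f(x_k)^2\Big\rangle\le\frac4{\pi L}.
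\]
Given the levels, $\sum f(x_k)\bar v_{ka}v_{kb}$ has mean $\delta_{ab}\sum f(x_k)$ and variance $O(\sum f(x_k)^2)$, by the fourth moments of the Haar measure. Its mean square is therefore $O(1/L)$, uniformly in $n$ and $L'$.

As $n\to\infty$, the sums over a bounded range of $x_k$ converge in law to those in eq.~(\ref{Kinf}). By Fatou's lemma the latter obey the same bounds, so the limits (\ref{Kinf}) exist. The bound for $L'=\infty$ then shows that the corner converges in law to $K^\infty$. The corner is Cauchy for every $n\ge M$. $\Box$

Suppose now that (WD), (G) and (B) hold. The levels and amplitudes in $|x_k|<L$ converge jointly to those of Lemma 1. They are independent in the limit because the limiting law in (G) is not random. The rest of $K$ is negligible: off the diagonal by eq.~(\ref{tail}) and (H1), and on the diagonal by (B). So $K$ converges in law to $K^\infty$, which is (P).

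Next suppose only (WD) and (G). For fixed $L<L'$, the sums of $\lambda_k|v_k|^2$ and of $\lambda_k$ over $L\le|x_k|<L'$ converge in law to variables of mean square $O(1/L)$. If $L_N\to\infty$ slowly enough, both sums over $L\le|x_k|<L_N$ are therefore negligible. The choice
\begin{equation}\label{kappa}
\kappa=\sum_{|x_k|<L_N}\lambda_k|v_k|^2
\end{equation}
then satisfies (B), as claimed in (iii).

We come to the second step, and assume the hypothesis of (i). By (H1) the sequence $\lambda=(\lambda_k)$ is tight in $\ell^2$. Indeed $|\lambda_1|$ and the number of levels in $(-L,L)$ are tight, and the remaining part of $\sum\lambda_k^2$ is negligible. Each $v_k$ is tight by (H2). So is $\kappa$, since it is a diagonal entry of a matrix whose eigenvalues converge in law. Hence the pair $(\lambda,\mu)$ is tight, with the weak topology for $\mu$ and the product topology for $(v,\kappa)$.

Take any subsequence along which this pair converges in law. Until the end of the proof of Theorem 1, the symbols $\lambda$, $\mu$, $\Gamma$ refer to the limit. Fatou's lemma gives
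\begin{equation}\label{fatou}
0\le\Gamma\le1,\qquad\big\langle\#\{k:\pm\lambda_k>t\}\big\rangle\le\frac1{\pi t}\quad(t>0).
\end{equation}
The first inequality may be strict at this stage. For localized eigenvectors one would find $\Gamma=0$.

Draw infinitely many leads from $\mu$, form the array (\ref{K}), and let $K_M$ be its $M\times M$ corner. The bound (\ref{tail}) holds both before and after the limit, so $K_M$ is the limit in law of the original matrices. For the values of $M$ in (i), its eigenvalues are therefore those of a Cauchy matrix. Let $M\to\infty$ through these values. The reciprocals of the eigenvalues of $K_M/M$ are the points $M\cot(\theta_a/2)$, and so they converge to the sine process.

The third step is to find the limit of $K_M/M$ in another way. For the off-diagonal part, which we call $F_M$, we use the sampling argument of Koltchinskii and Gin\'e \cite{KG}. Work conditionally on $(\lambda,\mu)$, and put $u_k=M^{-1/2}(\bar v_{ka})_{a\le M}$. The law of large numbers gives $u_k^\dagger u_l\to\Gamma_{kl}$ and $\max_a|(u_k)_a|\to0$. Hence the diagonal of $\sum_{k\le\ell}\lambda_ku_ku_k^\dagger$ tends to zero. By eqs.~(\ref{tail}) and (\ref{fatou}), the levels $k>\ell$ contribute to $F_M$ a matrix of mean square Hilbert-Schmidt norm at most $\sum_{k>\ell}\lambda_k^2$. Therefore
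\begin{equation}\label{sample}
\Big\|F_M-\sum_{k\le\ell}\lambda_ku_ku_k^\dagger\Big\|\to0
\end{equation}
in probability, as first $M\to\infty$ and then $\ell\to\infty$. It follows in particular that $\max_a\|F_Me_a\|\to0$ in probability.

The diagonal needs a separate argument, because nothing has been assumed about the tail of $\kappa$. We claim that level repulsion of the phase shifts forces
\begin{equation}\label{diag}
\max_{a\le M}|\kappa_a|/M\to0\quad\mbox{in probability}.
\end{equation}
Take two disjoint groups of $\lfloor M/2\rfloor$ leads. Let $Y$ and $Y'$ be the values of $\kappa_a/M$ of largest modulus in the two groups. Given $\mu$ they are independent and identically distributed. They are tight, since $|Y|\le\|K_M/M\|$.

If eq.~(\ref{diag}) fails, there are $\epsilon,R,q>0$ with $\Prob(\epsilon<|Y|\le R)\ge q$ for infinitely many of our $M$. For $\eta<\epsilon/4$, divide this range into at most $4R/\eta$ intervals of length at most $\eta$. By the Cauchy-Schwarz inequality, $Y$ and $Y'$ fall in the same interval with probability at least $q^2\eta/(4R)$. When they do, the two corresponding basis vectors satisfy $\|(K_M/M-Y)e_a\|\le\eta+o(1)$. Then $K_M/M$ has two eigenvalues within $2\eta$ of $Y$. Their reciprocals lie in a bounded interval, at distance $O(\eta)$ from each other. The limiting probability of such a pair is $O(\eta^2)$. This is a contradiction for small $\eta$, and eq.~(\ref{diag}) follows.

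So eq.~(\ref{sample}) also holds with $K_M/M$ in place of $F_M$. Define ${\cal J}:\ell^2\to L^2(\mu)$ by ${\cal J}e_k=\bar v_k$. It is a contraction, because ${\cal J}^\dagger{\cal J}=\Gamma$. Put
\[
T={\cal J}\Lambda{\cal J}^\dagger,\qquad\Lambda=\operatorname{diag}(\lambda_k).
\]
The nonzero eigenvalues of $\sum_{k\le\ell}\lambda_ku_ku_k^\dagger$ are those of the $\ell\times\ell$ matrix $(\lambda_ku_k^\dagger u_l)$, which tends to $(\lambda_k\Gamma_{kl})$. The latter has the nonzero eigenvalues of $T$ with $\Lambda$ truncated to $k\le\ell$, and these truncations tend to $T$ in norm. By Weyl's inequalities, the $j$-th largest and the $j$-th smallest eigenvalue of $K_M/M$ converge in probability to those of $T$, for every $j$. Comparing the two limits, we conclude that {\it the reciprocals of the nonzero eigenvalues of $T$ form the sine process}.

The fourth step is the count. Let $n_\pm(t)$ be the number of eigenvalues of $\pm T$ above $t>0$. Suppose that $\phi^\dagger T\phi>t\|\phi\|^2$ for all $\phi\neq0$ in some subspace. Then $\chi={\cal J}^\dagger\phi$ is nonzero and satisfies $\chi^\dagger\Lambda\chi>t\|\chi\|^2$. The minimax principle, applied to both signs, gives
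\begin{equation}\label{count}
n_\pm(t)\le\#\{k:\pm\lambda_k>t\}.
\end{equation}
The left side has mean $1/(\pi t)$, since the sine process has density $1/\pi$. By eq.~(\ref{fatou}) the mean of the right side is no larger. So eq.~(\ref{count}) is an equality almost surely, for all rational $t$. The nonzero eigenvalues of $T$ are thus exactly the $\lambda_k$, and $\{1/\lambda_k\}$ is the sine process. The subsequence was arbitrary, so (WD) holds.

It follows also that
\[
\sum_k\lambda_k^2=\tr T^2=\sum_{k,l}\lambda_k\lambda_l|\Gamma_{kl}|^2\le\sum_k\lambda_k^2(\Gamma^2)_{kk}.
\]
All the $\lambda_k$ are nonzero and $0\le\Gamma\le1$, so $\Gamma=1$. By (H2), the second moment of $v_k$ therefore converges along with its law, for every convergent subsequence. This is the uniform integrability asserted in (i), and part (i) is proved.

Now assume (P). Since $\Gamma=1$, the vectors $u_k$ are asymptotically orthonormal. By eqs.~(\ref{sample}) and (\ref{diag}) they are approximate eigenvectors of both $K_M/M$ and $F_M$, with eigenvalues $\lambda_k$ of distinct moduli. For either matrix, the unit eigenvector that belongs to the $k$-th eigenvalue in order of modulus is therefore $u_k+o(1)$ in norm, up to a phase.

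On the other hand $K_M$ is Cauchy, so its first $\ell$ eigenvectors form a Haar distributed frame, up to phases. The empirical law of the $M$ rows of such a frame, multiplied by $\sqrt M$, tends to the standard Gaussian law. This limit is not affected by the phases of the columns, nor by errors of norm $o(1)$ in them. For the frame $(u_1,\dots,u_\ell)$, the same empirical law tends to the law of $(\bar v_1,\dots,\bar v_\ell)$ under $\mu$. That law is therefore standard Gaussian almost surely, which proves (G).

It remains to prove (B). We now know that the levels and amplitudes of the limit are those of Lemma 1, and we form $K^\infty$ from them. The infinite arrays $K$ and $K^\infty$ have the same off-diagonal entries. They also have the same law, by (P) and Lemma 1.

The off-diagonal entries determine the $\lambda_k$, as limits of eigenvalues of $F_M$. They determine $|v_{k1}|$ as well. To see this, let $\phi_k$ be the $k$-th unit eigenvector of $F_M$. The row $M^{-1/2}(K_{1b})_{2\le b\le M}$ has tight norm, so
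\[
\sqrt M\,|(F_M\phi_k)_1|=\Big|\frac1M\sum_{b=2}^MK_{1b}\bar v_{kb}\Big|+o(1)\to|\lambda_k|\,|v_{k1}|
\]
in probability. By eq.~(\ref{Kinf}), $K^\infty_{11}$ is thus almost surely a measurable function of the off-diagonal entries. Since the two arrays have the same law, $K_{11}$ is the same function of the same entries. Hence $\kappa_1=K_{11}^\infty$. The law of $(\lambda,v_1,\kappa_1)$ is now the same for all subsequences, and (B) follows from Lemma 1. This completes the proof of Theorem 1. $\Box$

We turn to the dependence on energy and on a parameter. As in \cite{FS}, the parameter multiplies a Gaussian matrix. Let the system have finitely many levels. Let $G$ be an independent GOE or GUE matrix, according to $\beta$, with $\langle|G_{kl}|^2\rangle=1$ for $k\ne l$. We add $(\Delta/\pi)(XG+X^2h)$ to the Hamiltonian. The scalar term only removes the common drift of the levels near $E$ that is caused by distant levels. Here $h$ is any real function of the levels for which $\sum_{|x_k|\ge L}\lambda_k-h$ is negligible. Under (WD) one can take $h=\sum_{|x_k|\ge L_N}\lambda_k$, with $L_N$ chosen as for eq.~(\ref{kappa}). With $\hat x=\operatorname{diag}(x_k)$, the perturbed reaction matrix is
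\begin{equation}\label{KX}
K_{ab}(z,X)=K_{ab}(z)+v_a^\dagger\left[(\hat x+XG+X^2h-z)^{-1}-(\hat x-z)^{-1}\right]v_b .
\end{equation}
The variables $z$ and $X$ are the scaled variables $\omega$ and $x$ of \cite{FS}.

\medskip\noindent{\bf Theorem 2.} {\it Assume (H1), (H2) and (P), and fix $M$.

(i) The values of $K(z)$ and of its derivatives at finitely many real points converge jointly in law to those of the function $K^\infty(z)$ defined by eqs.~(\ref{S}) and (\ref{Kinf}).

(ii) If each system has finitely many levels, the same holds for $K(z,X)$ at finitely many real points $(z,X)$. The limit is given by eq.~(\ref{limit}) below, and its law depends only on $\beta$ and $M$.}
\medskip

The perturbation couples each level to all the others with equal strength, and its norm diverges with $N$. The following lemma deals with this.

\medskip\noindent{\bf Lemma 2.} {\it Let $G$ be an infinite GOE or GUE array. Let $A_n$ be complex matrices with finitely many nonzero entries, and let $c_n\in\mathbb C$. Suppose that $A_n\to A$ in Hilbert-Schmidt norm and that $\tr A_n-c_n\to\sigma$. Then
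\[
Z_n=e^{-c_n^2/2}\det\big(1+A_n(G+c_n)\big)
\]
converges in mean square. The limit $Z(A,\sigma)$ depends only on $(A,\sigma)$, and is continuous in mean square in these variables.}
\medskip

{\it Proof.} For a polynomial $P$ in the entries of a complex matrix, put $\tilde P(Y)=\langle P(Y+G)\rangle$. Then $P(G)$ is the Wick ordering of $\tilde P(G)$. Its mean square is $\sum_m\|\tilde P^{(m)}(0)\|^2/m!$, where the norm of the $m$-th derivative is taken with respect to the covariance of $G$. Since $\langle|\tr BG|^2\rangle\le2\tr BB^\dagger$ for all $B$, we obtain
\begin{equation}\label{wick}
\langle|P(G)|^2\rangle\le\langle|\tilde P(\sqrt2\,\Xi)|^2\rangle ,
\end{equation}
where all the entries of $\Xi$ are independent standard complex Gaussians.

Let $s$ be an independent standard real Gaussian. A non-principal minor of $G$ has mean zero, by symmetry under sign changes of the basis vectors. In a principal minor of order $m$ only the pairings contribute to the mean, which is $\langle(is)^m\rangle$. A determinant $\det(B+AG)$ is a linear combination of minors of $G$, so in its mean $G$ may be replaced by the scalar $is$. Moreover $\langle Q(is+c)\rangle=e^{c^2/2}\langle e^{-isc}Q(is)\rangle$ for every polynomial $Q$. So eq.~(\ref{wick}) gives
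\[
\langle|Z_n-Z_m|^2\rangle\le\langle|f_n-f_m|^2\rangle,\qquad
f_n=e^{-isc_n}\det(1+isA_n+\sqrt2A_n\Xi).
\]

Distinct minors of $\Xi$ are orthogonal, and one of order $j$ has mean square $j!=\int_0^\infty e^{-t}t^jdt$. The Cauchy-Binet formula then yields an identity of the type studied in \cite{FK},
\begin{equation}\label{cov}
\langle f_n\bar f_m\rangle=\int_{-\infty}^\infty\frac{ds}{\sqrt{2\pi}}\int_0^\infty dt\;e^{-s^2/2-t}\,
\Big[e^{-is(c_n-\bar c_m)}\det(1+Y_{nm})\Big],
\end{equation}
where $1+Y_{nm}=(1+isA_n)(1+isA_m)^\dagger+2tA_nA_m^\dagger$. Write $\det(1+Y)=e^{\tr Y}\det_2(1+Y)$, and recall that $\det_2$ is continuous in Hilbert-Schmidt norm \cite{Simon}. The numbers $\tr A_n$ and $c_n$ then enter only through their difference. Hence the square bracket converges as $n,m\to\infty$, for each $s$ and $t$.

To dominate it we may take $n=m$, by the Cauchy-Binet formula and the Cauchy-Schwarz inequality. Choose $\ell$ so that $\sum_{k>\ell}(A_nA_n^\dagger)_{kk}\le1/4$ for all $n$. The matrix $1+Y_{nn}$ is positive semidefinite, so its determinant is at most the product of its diagonal entries. Using $1+y\le e^y$ for the entries with $k>\ell$, we bound the bracket by
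\[
C'(1+s^2+t)^\ell\exp\big\{C'|s|+(s^2+2t)/4\big\},
\]
which is integrable in eq.~(\ref{cov}). So $\langle f_n\bar f_m\rangle$ has a limit as $n,m\to\infty$. Thus $f_n$ is a Cauchy sequence in mean square, and so is $Z_n$. Interlacing two sequences shows that the limit depends only on $(A,\sigma)$, and a diagonal argument gives continuity. $\Box$

{\it Proof of Theorem 2.} By Theorem 1 we have (WD), (G) and (B). Consider the sequences $\lambda$ and $(\lambda_kv_{ka})_k$ in $\ell^2$, the matrix $K$, and, for part (ii), the number $\sum_k\lambda_k-h$. They converge jointly in law to the corresponding objects of Lemma 1, the last one to $\tau$. Indeed the parts with $|x_k|<L$ converge, and the remainders are negligible by (H1), (H2), (B) and the choice of $h$. By Skorokhod's theorem we may assume that the convergence is almost sure. Since
\[
K_{ab}(z)-K_{ab}=z\sum_k\frac{\overline{\lambda_kv_{ka}}\,\lambda_kv_{kb}}{1-z\lambda_k},
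\]
the function $K(z)$ converges locally uniformly in the complex plane, away from the limiting levels. A fixed $z$ is almost surely not such a level. This proves (i).

For (ii) we condition on these data, and take the matrices $G$ to be corners of one infinite array. Put $D=(\hat x-z)^{-1}$ and $R_{ab}=Dv_bv_a^\dagger D$. The resolvent identity and the formula for a rank-one change of a determinant turn eq.~(\ref{KX}) into
\[
K_{ab}(z,X)=K_{ab}(z)+1-\frac{\det\big(1+X(D+R_{ab})(G+Xh)\big)}{\det\big(1+XD(G+Xh)\big)} .
\]
Here $D$ converges in Hilbert-Schmidt norm and $R_{ab}$ in trace norm. Also $\tr D-h$ converges to $\tau(z)=\tau+z\sum_k\lambda_k^2/(1-z\lambda_k)$. Lemma 2, with $c=Xh$, applies to both determinants, and the factors $e^{-c^2/2}$ cancel in the ratio. This leads to
\begin{equation}\label{limit}
K^\infty_{ab}(z,X)=K^\infty_{ab}(z)+1-
\frac{Z\big(XD+XR_{ab},\;X\tau(z)+X\tr R_{ab}\big)}{Z\big(XD,\;X\tau(z)\big)},
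\end{equation}
where $D$ and $R_{ab}$ are now built from the sine levels and the Gaussian amplitudes. The normalized determinants are analytic in complex $(z,X)$. Their convergence in mean square is locally uniform, because Lemma 2 applies along every convergent sequence of points. By Cauchy's formula their derivatives converge too.

We must still check that the denominator is almost surely nonzero at a given point. It equals $1$ for $X=0$. For $X\ne0$ it is a polynomial of degree at most one in each of $G_{11},\dots,G_{\ell\ell}$. The coefficient of their product is $X^\ell D_{11}\cdots D_{\ell\ell}$ times
\[
Z\Big(XD^{>\ell},\;X\tau(z)-X\sum_{k\le\ell}D_{kk}\Big),
\]
where $D^{>\ell}$ is $D$ with its first $\ell$ entries set to zero. By Lemma 1 both arguments tend to zero along a suitable sequence of values of $\ell$. So this factor tends in probability to $Z(0,0)=1$. A nonzero polynomial in independent Gaussians vanishes with probability zero, and the claim follows. $\Box$

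Let us draw some consequences. The GUE at $E=0$, with leads at random sites, satisfies (H1), (H2), (WD), (G) and (B), with no subtraction in $\kappa$ and with $h=0$. Indeed its eigenvectors are Haar distributed, and its scaled level density is even and bounded. For a determinantal process the variance of $\sum f(x_k)$ is at most $\langle\sum f(x_k)^2\rangle$, so the estimates of Lemma 1 apply. By unitary invariance this is the model of \cite{FS}, averaged over the perturbation. Theorem 2 therefore says that every system with (H1), (H2) and (P) for $\beta=2$ has the same limiting laws as that model. This applies to the phase shifts at several energies, to their energy derivatives and to the Wigner-Smith matrix. For matrix Hamiltonians it applies also to the dependence on $X$. The convergence is in law, and we claim nothing about moments of unbounded quantities.

Next, take any Hamiltonian matrices satisfying (H1), with standard Gaussian channel vectors. Then (G) holds trivially. So the Poisson kernel, after subtraction of a background, is equivalent to Wigner-Dyson statistics. For such couplings the expectation of \cite{FS} is exactly right. For leads at random sites the Poisson kernel is strictly stronger. A circulant matrix with GUE eigenvalues satisfies (WD) and has $|v_k|=1$. It violates (G), and hence violates (P) for every choice of $\kappa$.

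Our main application is to the Laplacian, where the only randomness is in the energy and in the positions of the leads. Take a closed Riemannian manifold of dimension $d=2$ or $3$. Let $\psi_k$ be real eigenfunctions, orthonormal for the normalized volume. Draw $E$ uniformly from $[N,2N]$, let $\Delta$ be the spacing at $E$ given by Weyl's law, and number the levels by their distance from $E$ as before. Choose a point $p$ and an orthonormal frame at $p$ uniformly at random, and put
\[
U_k(\xi)=\psi_k\big(\exp_p(\xi/\sqrt E)\big),\qquad\xi\in\mathbb R^d .
\]
Berry's random wave is the centered Gaussian field with covariance $j(\xi-\xi')$, where $j(\xi)$ is the mean of $e^{i\xi\cdot\omega}$ over unit vectors $\omega$. The formulation of Berry's conjecture as convergence of the fields $U_k$ is that of \cite{ABL}.

An {\it antenna} is a finite set of points $\xi_i$ with real weights $\alpha_i$, fed by one channel and normalized by $\sum_{i,i'}\alpha_i\alpha_{i'}j(\xi_i-\xi_{i'})=1$. Its amplitudes are $v_k=\sum_i\alpha_iU_k(\xi_i)$. The leads are independently placed copies of one antenna.

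\medskip\noindent{\bf Corollary.} {\it On a closed manifold of dimension two or three the following are equivalent, with $\beta=1$.

(a) For every antenna, (P) holds with some choice of $\kappa$.

(b) Property (WD) holds, and for every $\ell$ and every unit vector $c\in\mathbb R^\ell$ the finite-dimensional distributions of $\sum_{k\le\ell}c_kU_k$ converge to those of Berry's random wave, in probability with respect to $E$.

For the Dirichlet Laplacian in a bounded domain of $\mathbb R^2$ or $\mathbb R^3$, with point antennas $v_k=\psi_k(p)$, property (P) for some $\kappa$ is equivalent to (WD) and (G).}
\medskip

{\it Proof.} By the Cram\'er-Wold theorem, the second condition in (b) is equivalent to (G) for all antennas. By Theorem 1 it is enough to check (H1) and (H2).

A level $E_k$ in $[N,2N]$ has $x_k\in J$ with probability at most $(1+o(1))|J|\Delta(E_k)/(\pi N)$. Levels outside this interval contribute only if they lie within $O(\Delta)$ of it. Summing with Weyl's law gives the first part of (H1). Each of the $O(N/\Delta)$ levels below $4N$ contributes $O(\Delta/(NL))$ to the mean of $\sum_{|x_k|\ge L}\lambda_k^2$. The levels above $4N$ contribute $O(\Delta^2N^{d/2-2})=O(N^{-d/2})$ together, because $d<4$. This proves (H1).

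For point antennas $\Gamma=1$. For a general antenna, each point $\exp_p(\xi_i/\sqrt E)$ is uniformly distributed, by Liouville's theorem. Hence $\|\Gamma\|\le(\sum|\alpha_i|)^2$. For the second part of (H2), put $U=\sum_{k\le\ell}c_kU_k$ and $\Phi(\xi,\xi')=\langle U(\xi)U(\xi')\rangle_\mu$. Parallel transport of the frame to $\exp_p(\xi/\sqrt E)$ preserves the uniform measure. It translates the scaled coordinates by $\xi$, up to an error $O(1/E)$. The scaled metric is Euclidean up to $O(1/E)$. By local elliptic estimates the derivatives of $U$ are $O(E^{d/4})$, so both errors contribute $o(1)$. Thus $\Phi(\xi,\xi')=\Phi(0,\xi'-\xi)+o(1)$. The function $\Phi(0,\cdot)$ is radial and equals $1$ at the origin. It solves $(\nabla^2+1)\Phi=o(1)$, since $E_k/E\to1$ for $k\le\ell$. It therefore tends to $j$, uniformly in $c$, and (H2) follows. $\Box$

Finally, one may ask whether a fixed number of channels would be enough in Theorem 1. For $\beta=2$ it is not.

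\medskip\noindent{\bf Proposition.} {\it Let $\beta=2$. For every $M_0\ge1$ there is a random system, taken at a fixed energy, that satisfies (H1), (H2), (G) and (B), has exactly the Poisson kernel for all $M\le M_0$, and violates (WD).}
\medskip

{\it Proof.} Put $n=M_0+1$. With positive probability the sine process has exactly $n$ points in $[1,2]$. Given this event and the points outside, they have a continuous positive density on the simplex $1<t_1<\dots<t_n<2$ \cite{DHLM}. Add to this density $\epsilon\varrho$, where
\[
\varrho(t)=V(t)\,\partial_1^n\cdots\partial_n^n\varphi(t),\qquad V(t)=\prod_{k<l}(t_l-t_k).
\]
Here $\varphi\ne0$ is smooth, with compact support in the simplex. The number $\epsilon>0$ depends on the outside points, and is so small that $|\epsilon\varrho|$ is below the original density. Since $V$ has degree $n-1$ in each variable, integration by parts shows that $\varrho$ annihilates every function of a single $t_k$. So we obtain a probability law, different from that of the sine process, at most twice as large, and with the same mean density.

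Take these levels for every $N$, with standard Gaussian amplitudes and with $K$ defined as in eq.~(\ref{Kinf}). Then (H1), (H2), (G) and (B) hold and (WD) fails. Let $Y$ be a Hermitian $M\times M$ matrix with eigenvalues $y_a$. Given the levels, the mean of $e^{i\tr YK}$ is $\lim_L\prod_{|x_k|<L}f(x_k)$, where
\[
f(t)=t^M\Big/\prod_{a=1}^M(t-iy_a).
\]
Now $V(t)\prod_kf(t_k)$ is the determinant of the matrix $\big(t_k^{\,m}f(t_k)\big)$, with $0\le m<n$. For $M<n$ a nontrivial combination of the functions $t^mf(t)$ equals $t^M$, whose $n$-th derivative vanishes. So $\partial_1^n\cdots\partial_n^n$ annihilates the determinant, and $\int\varrho(t)\prod_kf(t_k)\,dt=0$. Thus $K$ has the same characteristic function as for the sine process, and is Cauchy by Lemma 1. $\Box$

In conclusion, for independently placed leads and under (H1) and (H2), the Poisson kernel for all channel numbers holds, with a suitable background, precisely when the levels are Wigner-Dyson and the eigenfunction amplitudes are Gaussian. Although it is a statement about one energy, it contains the energy dependence of the Hamiltonian approach and the response to a Gaussian perturbation. We have proved an equivalence, and have established neither side of it for any chaotic billiard or manifold. A proof of one side would now give the other. The argument uses the independence of the leads in an essential way, so the modes of a single wide waveguide are not covered. Nor is a prescribed deterministic perturbation, such as a magnetic flux. These two cases remain to be studied.

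\end{document}
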